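# Leaky Hockey Stick Classifiers: An Exact Criterion for Bayes Risk Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

The leaky hockey stick (LHS) loss tends to minus infinity as the margin grows. The consistency theorem of Kwon and Zou (2023) for the kernel LHS classifier requires a tail condition on the label noise. We determine, for every distribution on a compact input space, the largest limiting excess risk that a universal kernel can produce. It vanishes if and only if the noiseless inputs have probability zero, or the noisy but informative inputs carry only atoms. In these cases consistency holds almost surely, with no tail condition. In the remaining cases the kernel matters. We prove that every Matérn kernel gives almost sure consistency for all distributions, whereas one simple distribution defeats every fixed Gaussian kernel. We also find the exact worst case for the power family of negatively divergent losses.

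**Keywords:** Bayes risk consistency, leaky hockey stick loss, Matérn kernel, universal kernel, Young measure

## 1. Introduction

In binary classification, a label $Y\in\{-1,1\}$ is predicted from an input $X$, which we take to lie in a compact set $\mathcal X\subset\mathbb R^d$. Write $P$ for the law of $(X,Y)$, $\mu$ for the law of $X$, and $p(x)=\mathrm{pr}(Y=1\mid X=x)$. A function $f$ has misclassification rate $R(f)=\mathrm{pr}\{Y\ne\operatorname{sgn}f(X)\}$, with $\operatorname{sgn}0=1$. The Bayes rule $f^*=\operatorname{sgn}(p-1/2)$ attains the smallest rate $R^*=\int q\,d\mu$, where $q=\min(p,1-p)$ is the noise level.

Given an independent sample from $P$ and a loss $L$, a kernel machine computes

$$
\hat f_n=\operatorname*{argmin}_{f\in\mathcal H_K}\Big[\frac1n\sum_{i=1}^nL(Y_if(X_i))+\lambda_n\|f\|^2\Big],\tag{1}
$$

where $\|\cdot\|$ is the norm of the reproducing kernel Hilbert space (RKHS) $\mathcal H_K$. A continuous kernel $K$ is universal if $\mathcal H_K$ is dense in $C(\mathcal X)$ (Steinwart, 2001). Kwon and Zou (2023) proposed the LHS loss $L_\infty$ and the related losses $L_r$, $1<r<\infty$. All of them equal $1-u$ for $u\le1$, and

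$$
L_\infty(u)=-\log u,\qquad L_r(u)=r(1-u^{1/r})\qquad\text{for }u>1.\tag{2}
$$

Their main result (Theorem 5) states that $R(\hat f_n)\to R^*$ in probability for the LHS loss under three conditions:

1. The function $g(\delta)=\mu(q\le\delta/2)$ is continuous for small $\delta>0$, and $g(\delta)\log\delta\to0$ as $\delta\to0$.
2. The kernel is universal and bounded below by a positive constant.
3. $\lambda_n\to0$ and $\lambda_{n+1}^{-1}-\lambda_n^{-1}\to0$.

The support vector machine needs nothing like the first condition. Is some restriction on the distribution the real price of negative divergence, and if so, which one?

In this paper we answer this question by computing the worst limiting excess risk over universal kernels (Theorem 1). The formula gives a necessary and sufficient condition on $P$ for consistency with all such kernels. In particular, $\mu(q=0)=0$ suffices. We also weaken the second and third conditions and obtain almost sure convergence. For Matérn kernels we remove all conditions on $P$ (Theorem 2), and for Gaussian kernels we show that this is impossible (Theorem 3).

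For non-negative losses, consistency is usually deduced from convergence of the surrogate risk to its infimum (Zhang, 2004; Steinwart, 2005; Bartlett et al., 2006). Here that infimum can be $-\infty$. Losses that are unbounded below also appear in van Rooyen et al. (2015), whose linear "unhinged" loss yields a kernel mean classifier. Telgarsky et al. (2015) handle minimizers at infinity through loss derivatives and duality, for non-negative losses. For the losses (2), we know of no consistency results beyond those of Kwon and Zou (2023).

Our analysis rests on the first-order condition of (1). It borrows the monotonicity argument of Minty (1962), Young measures (Ball, 1989), and algorithmic stability (Bousquet and Elisseeff, 2002). The Matérn result uses a classical commutator proof of a Gårding-type inequality. The Gaussian example uses weighted Chebyshev polynomials in the manner of Szegő (1975).

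Section 2 gives a calibration inequality. Section 3 contains the main theorem, and Section 4 treats Matérn and Gaussian kernels. Section 5 concludes and covers the losses $L_r$. Proofs are in Appendix A.

## 2. Classification-calibration through the First-order Condition

In this section $L=L_r$ with $1<r\le\infty$. Put $\kappa=r/(r-1)$, with $\kappa=1$ for $r=\infty$, and

$$
w(u)=-L'(u)=\max(u,1)^{-1/\kappa},\qquad\chi(u)=u\,w(u).
$$

Both functions are 1-Lipschitz. For the LHS loss, $\chi(u)=\min(u,1)$.

Suppressing the argument $x$, let $a=1-2q$ and $\rho=q/(1-q)$. The conditional risk of the score $f^*t$ and its negative derivative are

$$
\zeta(t)=(1-q)L(t)+qL(-t),\qquad\psi(t)=(1-q)w(t)-qw(-t).
$$

The function $\psi$ is non-increasing, takes values in $[-q,1]$, and equals $a$ on $[-1,1]$. If $0<q<1/2$, its only zero is $\bar t=\rho^{-\kappa}$. We set $\bar t=1$ if $q=1/2$ and $\bar t=\infty$ if $q=0$.

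We write $P[\cdot]$ and $P_n[\cdot]$ for population and sample means. For bounded measurable $f,h$ and $t=f^*f$,

$$
P[w(Yf)Yh]=\int f^*h\,\psi(t)\,d\mu,\qquad
\int_{\{t<0\}}a\,d\mu\le R(f)-R^*\le\int_{\{t\le0\}}a\,d\mu.\tag{3}
$$

The objective in (1) is continuous and strongly convex. Its unique minimizer satisfies

$$
P_n[w(Y\hat f_n)Yv]=2\lambda_n\langle\hat f_n,v\rangle\quad(v\in\mathcal H_K),\qquad
P_n[\chi(Y\hat f_n)]=2\lambda_n\|\hat f_n\|^2.\tag{4}
$$

The following inequality involves only quantities of this form, so it does not need a finite minimal surrogate risk.

**Lemma 1** *(Calibration inequality) For $M\ge1$, let $\bar f_M=f^*\min(\bar t,M)$ and $b_M=\int\sup_{t\ge M}\{t\psi(t)\}_+\,d\mu$. Every bounded measurable $f$ satisfies*

$$
R(f)-R^*\le P[w(Yf)Y(\bar f_M-f)]+b_M .
$$

*As $M\to\infty$, $b_M$ decreases to a limit $b$. If $r=\infty$, then $b=\mu(q=0)$. If $r<\infty$, then $b=0$ when $\int q^{-1/(r-1)}d\mu<\infty$, and $b=\infty$ otherwise.*

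**Lemma 2** *(Finite-sample bound) Let $B=\sup_xK(x,x)$ and let $\lambda_n$ be non-random. For all $M\ge1$ and $v\in\mathcal H_K$,*

$$
\mathrm E\,R(\hat f_n)-R^*\le b_M+\|\bar f_M-v\|_{L^1(\mu)}+\frac{\lambda_n}2\|v\|^2+\frac{B(1+\|v\|_\infty)}{n\lambda_n}.\tag{5}
$$

For a universal kernel, only the term $b$ survives when $\lambda_n\to0$ and $n\lambda_n\to\infty$. We next find how much misclassification it can cause.

## 3. Bayes Risk Consistency

In Sections 3 and 4, $L$ is the LHS loss. We call a positive sequence $(\lambda_n)$ *admissible* if, almost surely,

$$
\lambda_n\to0\quad\text{and}\quad\liminf_n n\lambda_n>0.
$$

It may depend on the data. For example, it may be chosen by cross-validation from $[1/n,\,1/\log n]$. The third condition of Kwon and Zou implies $n\lambda_n\to\infty$, and hence admissibility.

Define the noiseless mass and the non-atomic part of the noisy, informative region by

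$$
\pi_0=\mu(q=0),\qquad S=\{x:0<q(x)<1/2,\ \mu(\{x\})=0\}.
$$

With $m$ ranging over measurable functions on $S$, let

$$
\Delta(P)=\sup\Big\{\int_Sam\,d\mu:\ 0\le m<\rho,\ \int_S\frac{am(1-m)}{\rho-m}\,d\mu\le\pi_0\Big\}.\tag{6}
$$

**Theorem 1** *(Exact worst-case excess risk) Let $P$ be any distribution on $\mathcal X\times\{-1,1\}$.*

*(a) For every universal kernel and every admissible sequence,*

$$
\limsup_{n\to\infty}R(\hat f_n)-R^*\le\Delta(P)\quad\text{almost surely}.
$$

*(b) For every non-random admissible sequence, there are a universal kernel with $1/2\le K\le3/2$ and a non-random subsequence along which $R(\hat f_n)-R^*\to\Delta(P)$ almost surely.*

Formula (6) has a simple interpretation. Multiplying a score by $s>1$ earns a reward of $\log s$ at each noiseless point with a large margin, however large that margin already is. This reward can pay for oscillation of the score on $S$. In (6), $m(x)$ is the local fraction of inputs that receive the wrong sign. The constraint says that the cost of the oscillation is at most the budget $\pi_0$.

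When $\pi_0<1$, the choice $m=\pi_0\rho$ is feasible, because $\mu(S)\le1-\pi_0$. Since also $(1-m)/(\rho-m)\ge1$, we have

$$
\pi_0\int_Sa\rho\,d\mu\ \le\ \Delta(P)\ \le\ \min\Big\{\pi_0,\ \int_Sa\rho\,d\mu\Big\}.\tag{7}
$$

This gives the criterion.

**Corollary 1** *(Bayes risk consistency) Fix a non-random admissible sequence. The following are equivalent.*

1. *$R(\hat f_n)\to R^*$ almost surely for every universal kernel.*
2. *$R(\hat f_n)\to R^*$ in probability for every universal kernel with $\inf K>0$.*
3. *$\pi_0=0$ or $\mu(S)=0$.*

For example, let $X$ be uniform on $[0,1]$ and $p(x)=\exp(-1/x^2)$. Then $g(\delta)=\{\log(2/\delta)\}^{-1/2}$ for small $\delta$. The tail condition of Kwon and Zou fails and the minimal surrogate risk is $-\infty$, but Corollary 1 gives consistency. It also covers every noiseless distribution, for which $g\equiv1$.

**Remark 1** *(Twice the Bayes risk)* Since $a\rho=q(1-\rho)$, Theorem 1 gives $\limsup R(\hat f_n)\le2R^*$ for every distribution. The same factor appears in the nearest neighbor bound of Cover and Hart (1967). It cannot be lowered: in (7), take $\mu(S)=1-\pi_0$, with $\pi_0$ near one and $q$ small on $S$.

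**Remark 2** *(Relation to the earlier proof)* Kwon and Zou (2023, Appendix A.13) bound the RKHS norm of an approximating function by a fixed multiple of its supremum norm. No such general inequality holds in an infinite-dimensional RKHS of a continuous kernel, since its unit ball is compact in $C(\mathcal X)$. Our proofs do not use this step, and Corollary 1 confirms their statement.

## 4. The Role of the Kernel

The kernel in Theorem 1(b) is built from $P$. We now examine two standard families.

### 4.1 Matérn kernels

A Matérn kernel has the form $K(x,x')=k(x-x')$, where the Fourier transform of $k$ is proportional to $(1+\ell^2|\xi|^2)^{-s}$, with $\ell>0$ and $s>d/2$. These kernels are universal and include the Laplace kernel $\exp(-|x-x'|/\ell)$.

**Theorem 2** *(Universal strong consistency) For every Matérn kernel, every admissible sequence, and every distribution on $\mathcal X\times\{-1,1\}$, we have $R(\hat f_n)\to R^*$ almost surely.*

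The proof localizes the second identity in (4). It shows that a reward earned in one region cannot pay for oscillation in another.

### 4.2 Gaussian kernels

Functions in a Gaussian RKHS are entire, and making them large in one region can force oscillation in another.

**Theorem 3** *(Inconsistency) Let $X$ be uniform on $[-1,3]$. Let $p=(1+\alpha)/2$ on $[-1,1]$ and $p=1$ on $(1,3]$, where $0<\alpha\le10^{-5}$. For every kernel $K(x,x')=\exp\{-\sigma(x-x')^2/2\}$ with $\sigma>0$, and every admissible sequence,*

$$
\liminf_{n\to\infty}R(\hat f_n)-R^*\ge10^{-5}\alpha\quad\text{almost surely}.
$$

The Bayes rule in this example is constant. The numerical constants are crude and serve only to establish inconsistency.

## 5. Concluding Remarks

With the LHS loss, nearly noiseless labels never prevent consistency. Failure requires exactly noiseless labels to coexist with a non-atomic noisy region. Even then the limiting risk is at most $2R^*$, and a Matérn kernel removes the excess altogether.

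### 5.1 The power family

The losses $L_r$ diverge faster, and for them nearly noiseless labels do matter.

**Theorem 4** *(Exact worst case for $L_r$) Let $1<r<\infty$, and let $\lambda_n$ be non-random with $\lambda_n\to0$ and $n\lambda_n\to\infty$. For every $P$,*

$$
\max_{K\text{ universal}}\ \limsup_{n\to\infty}\ \mathrm E\,R(\hat f_n)-R^*=
\begin{cases}0,&\text{if }\int q^{-1/(r-1)}\,d\mu<\infty,\\[2pt] \int_Sa\rho\,d\mu,&\text{otherwise.}\end{cases}
$$

Theorem 7 of Kwon and Zou (2023) assumes $g(\delta)=o(\delta^{2r/(r-1)^2})$, which is strictly stronger than this moment condition. For $r=2$ it asks for $g(\delta)=o(\delta^4)$, whereas $g(\delta)=O(\delta^{1+\epsilon})$ for some $\epsilon>0$ suffices here. We leave open whether Theorem 2 extends to finite $r$.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $h=\min(\bar t,M)\ge1$. For $t\le0$ we have $(h-t)\psi(t)\ge a$. For $t>0$ the product $(h-t)\psi(t)$ is non-negative unless $M<t<\bar t$, and there it is at least $-t\psi(t)$. Hence

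$$
a\,\mathbb 1\{t\le0\}\le(h-t)\psi(t)+\sup_{s\ge M}\{s\psi(s)\}_+ .
$$

Integrating and using (3) proves the inequality.

For $r=\infty$, the integrand of $b_M$ is $(1-q-qM)_+$, which decreases to $\mathbb 1\{q=0\}$.

For $r<\infty$ and $t\ge1$, we have $t\psi(t)=(1-q)t^{1/r}-qt$. The supremum of this expression over $t>0$ is infinite if $q=0$. Otherwise it is attained at $(r\rho)^{-\kappa}$ and equals $(r-1)q(r\rho)^{-\kappa}$, which is within constant factors of $q^{-1/(r-1)}$. If the moment is finite, dominated convergence gives $b=0$. If it is infinite, every $b_M$ is infinite, because the maximizer exceeds $M$ for all small $q$. ∎

### A.2 Proof of Lemma 2

The objective in (1) is $2\lambda_n$-strongly convex. Replacing one observation changes its gradient by at most $2\sqrt B/n$ in norm, and so changes $\hat f_n$ by at most $B/(n\lambda_n)$ in supremum norm. Exchanging an observation with an independent copy gives

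$$
\big|\mathrm E\,(P_n-P)[h\,\Phi(Y\hat f_n)]\big|\le\frac{B\|h\|_\infty}{n\lambda_n}\tag{8}
$$

for bounded measurable $h(x,y)$ and 1-Lipschitz $\Phi$.

In Lemma 1, replacing $\bar f_M$ by $v$ costs at most $\|\bar f_M-v\|_{L^1(\mu)}$. Apply (8) with $(h,\Phi)=(Yv,w)$ and $(1,\chi)$. By (4), the remaining sample term is $2\lambda_n\langle\hat f_n,v-\hat f_n\rangle\le\lambda_n\|v\|^2/2$. ∎

### A.3 Lemma 3 and its proof

**Lemma 3** *Let $K$ be continuous and $C<\infty$. Let $\Phi$ be bounded, monotone and Lipschitz, and let $h_1,h_2,\ldots$ be uniformly bounded measurable functions of $(x,y)$. Then, almost surely,*

$$
\max_{k\le n}\ \sup_{\|f\|\le C\sqrt n}\big|(P_n-P)[h_k\Phi(Yf)]\big|\to0 .
$$

**Proof** By linearity, assume that $|h_k|\le1$ and that $\Phi$ is non-decreasing with values in $[0,1]$. Fix $\epsilon>0$ and a sample. Let $W\subset\mathbb R^n$ be spanned by the eigenvectors of the Gram matrix whose eigenvalues exceed $\epsilon^2$. The vector $(f(X_i))_i$ is within Euclidean distance $\epsilon\|f\|$ of some $z\in W$. Thus $n^{-1}\sum_i|f(X_i)-z_i|\le C\epsilon$.

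The set $\{K(x,\cdot):x\in\mathcal X\}$ is compact. For each $\eta>0$ it lies within distance $\eta$ of a subspace of finite dimension $k_\eta$. The Gram matrix is therefore the sum of two positive semidefinite matrices, one of rank at most $k_\eta$ and one of trace at most $n\eta^2$. Consequently $\dim W\le k_\eta+n\eta^2/\epsilon^2$. Since $\eta$ is arbitrary, $\dim W+1\le d_n$ for non-random integers $d_n=o(n)$.

We now use standard empirical process bounds (see Boucheron et al., 2005). For fixed $s$, the sets $\{i:\Phi(Y_iz_i)>s\}$, $z\in W$, are positivity sets of a vector space of dimension at most $d_n$. By Sauer's lemma, there are at most $(en/d_n)^{d_n}$ of them. Write $\Phi(u)=\int_0^1\mathbb 1\{\Phi(u)>s\}\,ds$. Symmetrization and the finite-class bound for Rademacher averages show that, for each $k$, the expected supremum is at most

$$
2C\epsilon\operatorname{Lip}(\Phi)+2\big[2\{\log2+d_n\log(en/d_n)\}/n\big]^{1/2}.
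$$

As $\epsilon$ is arbitrary, it tends to zero uniformly in $k$. By the bounded differences inequality, the supremum exceeds its mean by $\delta$ with probability at most $e^{-n\delta^2/2}$. A union bound over $k\le n$ and the Borel–Cantelli lemma finish the proof. ∎

### A.4 Proof of Theorem 1(a)

*Step 1: population constraints.* Since $\chi\le1$, (4) gives $\|\hat f_n\|^2\le1/(2\lambda_n)=O(n)$. It also gives $|P_n[w(Y\hat f_n)Yv]|\le\sqrt{2\lambda_n}\|v\|\to0$.

Put $t_n=f^*\hat f_n$. Apply Lemma 3 with $\Phi=w$ and $h_k=Yv$, for all integers $C$ and all $v$ in a countable subset of $\mathcal H_K$ that is dense in $C(\mathcal X)$. This subset is dense in $L^1(\mu)$, and $|\psi|\le1$. By (3), almost surely,

$$
\int h\,\psi(t_n)\,d\mu\to0\quad\text{for all }h\in L^1(\mu).\tag{9}
$$

Let $\chi_M=\max(\chi,-M)$. By (4), $P_n[\chi_M(Y\hat f_n)]\ge0$. Lemma 3 therefore gives, almost surely,

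$$
\liminf_nP[\chi_M(Y\hat f_n)]\ge0\quad\text{for all }M\in\mathbb N.\tag{10}
$$

Fix a realization satisfying (9) and (10), and a subsequence along which $R(\hat f_n)$ tends to its upper limit.

*Step 2: the limiting distribution of the scores.* We use the existence theorem for Young measures (Ball, 1989), with the compact interval $[-\infty,\infty]$ as target. It provides a further subsequence and a measurable family of probability measures $\nu_x$ on $[-\infty,\infty]$ such that

$$
\int h\,\Phi(t_n)\,d\mu\to\int h(x)\int\Phi\,d\nu_x\,d\mu(x)
$$

for all $h\in L^1(\mu)$ and $\Phi\in C([-\infty,\infty])$. With the convention $0\cdot\infty=0$, define

$$
m(x)=\nu_x([-\infty,0]),\qquad c(x)=-\int\{(1-q)\chi(t)+q\chi(-t)\}\,\nu_x(dt)\ \ge-1 .
$$

Then

$$
\int\psi\,d\nu_x=0\ \ \mu\text{-a.e.},\qquad\int c\,d\mu\le0,\qquad\lim R(\hat f_n)-R^*\le\int am\,d\mu.\tag{11}
$$

The first relation follows from (9), and the second from (10) and monotone convergence. For the third, use (3) and approximate the indicator of $[-\infty,0]$ from above by continuous functions. In particular, $c$ is integrable.

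The following statements hold for almost every $x$.

- If $q=0$, then $\psi$ vanishes only at $+\infty$. Thus $\nu_x$ is concentrated there, $m=0$, and $c=-1$.
- If $q>0$, finiteness of $c$ forces $\nu_x(\mathbb R)=1$. Then $c=-\int t\psi(t)\,\nu_x(dt)=\int(\bar t-t)\psi(t)\,\nu_x(dt)\ge0$.
- If $x$ is an atom with $0<q<1/2$, then $\nu_x$ is a weak limit of point masses, hence a point mass. By (11) it is located at $\bar t$, so $m=0$.

It follows that $\int am\,d\mu=\int_Sam\,d\mu$ and $\int_Sc\,d\mu\le\pi_0$.

*Step 3: the cost of a wrong sign.* Let $x\in S$ and $z\ge1$. We claim that

$$
(t-z^2)\psi(t)\le\begin{cases}-az^2,&t\le0,\\(1-q)(z\sqrt\rho-1)^2,&t>0.\end{cases}
$$

The first case holds because $\psi\ge a$ there. On $(0,1]$ the left side is non-positive. For $t>1$ it equals $(1-q)(1+\rho z^2-\rho t-z^2/t)$, and $\rho t+z^2/t\ge2z\sqrt\rho$.

Integrate against $\nu_x$, and use (11) and $a=(1-q)(1-\rho)$. This gives

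$$
-c\le(1-q)\{(\rho-m)z^2-2(1-m)\sqrt\rho\,z+1-m\}.
$$

If $m\ge\rho$, the right side tends to $-\infty$ as $z\to\infty$, which contradicts $c<\infty$. So $m<\rho$. The choice $z=(1-m)\sqrt\rho/(\rho-m)$, which is at least one, yields

$$
c\ge\frac{am(1-m)}{\rho-m}\quad\text{a.e. on }S.\tag{12}
$$

Hence $m$ is feasible in (6), and (11) completes the proof. ∎

### A.5 Lemma 4 and its proof

The lower bounds in Theorems 1 and 4 share one construction, so we allow $1<r\le\infty$. With $b$ as in Lemma 1, put

$$
\tau_m=\Big(\frac{1-m}{\rho-m}\Big)^{\kappa},\qquad
\Delta_r=\sup\Big\{\int_Sam\,d\mu:\ 0\le m<\rho,\ \int_Sam\tau_m\,d\mu\le b\Big\}.
$$

Then $\Delta_\infty=\Delta(P)$. Call continuous functions *independent on $S$* if they are linearly independent in $L^1(\mu|_S)$. If $\mu(S)>0$, this space is infinite-dimensional and $C(\mathcal X)$ is dense in it. The functions that fail to extend a given finite independent family then form a proper subspace of $C(\mathcal X)$, whose complement is dense.

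**Lemma 4** *Let $\lambda_n\to0$ be non-random, $0<D<\Delta_r$ and $\eta>0$. Let $\phi_1,\ldots,\phi_k$ be independent on $S$. There are an arbitrarily large $n$, a number $\eta'>0$, and a continuous $\phi_{k+1}$ that preserves independence and satisfies $\|\phi_{k+1}\|_\infty^2\le\eta$, with the following property. For every continuous positive semidefinite kernel $Q$ with $\|Q\|_\infty\le\eta'$, the kernel*

$$
K(x,x')=\sum_{i\le k+1}\phi_i(x)\phi_i(x')+Q(x,x')
$$

*gives $R(\hat f_n)-R^*\ge D$ with probability at least $1-\eta$.*

**Proof** Write $v_z=\sum_{i\le k}z_i\phi_i$ for $z\in\mathbb R^k$.

*Step 1: preparation.* Note that $b>0$. Take a feasible $m$ with $\int_Sam\,d\mu>D$. Replace it by $\theta m\mathbb 1\{q\ge\delta\}$, with $\theta<1$ near one and $\delta>0$ small. Since $\tau_m$ increases with $m$, we obtain

$$
\int_Sam\,d\mu>D,\qquad\int_Sam\tau_m\,d\mu<b,\qquad\sup_{\{m>0\}}\tau_m<\infty.
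$$

There is a set $A\subset S$ of arbitrarily small measure, with $\inf_Aq>0$, on which the $\phi_i$ remain independent. To build it, start with the empty set. Whenever $v_z$ vanishes a.e. on the current set for some $z\ne0$, add a small subset of $S$ of positive measure on which $v_z\ne0$ and $q$ is bounded away from zero. This stops after at most $k$ steps.

Set $m=0$ on $A$ and outside $S$. For small $A$, the three displayed properties persist. Where $m=0$, we read $\tau_m=\bar t$. Choose $\gamma\in(0,1)$ and $b'$ such that $\int_Sam(\tau_m+\gamma)\,d\mu<b'<b$.

*Step 2: nearly stationary scores with wrong signs.* In each dyadic cube $U$ of side $2^{-j}$, choose a subset of $U\cap\{m>0\}$ of measure $\int_Um\,d\mu$. This is possible because $S$ has no atoms. The union $E_j$ of these subsets satisfies $\int h(\mathbb 1_{E_j}-m)\,d\mu\to0$ for continuous $h$, and hence for all $h\in L^1(\mu)$.

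For large $j$, the set $N_j=\{\bar t>j\}$ is disjoint from $A\cup\{m>0\}$. Moreover,

$$
\int_{N_j}\sup_{t\ge j}t\psi(t)\,d\mu=b_j>b'.
$$

On $N_j$, let $t_j(x)$ be the smallest maximizer of $t\psi(t)$ over a finite subset of $\mathbb Q\cap[j,\infty)$ that contains $j$. By monotone convergence, a large enough subset gives $\int_{N_j}t_j\psi(t_j)\,d\mu\ge b'$. Also $0<\psi(t_j)\le w(j)$ on $N_j$.

Outside $N_j$, put $t_j=-\gamma$ on $E_j$ and $t_j=\tau_m$ elsewhere. Each $t_j$ is bounded and equals $\bar t$ on $A$. Since $\psi(\tau_m)=-am/(1-m)$,

$$
\psi(t_j)=\frac a{1-m}(\mathbb 1_{E_j}-m)\quad\text{outside }N_j,
$$

where $a/(1-m)\le1$. Therefore $\int h\psi(t_j)\,d\mu\to0$ for all $h\in L^1(\mu)$. Furthermore,

$$
\int_{N_j^c}t_j\psi(t_j)\,d\mu\to-\int_Sam(\tau_m+\gamma)\,d\mu.
$$

So there is $\beta>0$ such that $\beta_j:=\int t_j\psi(t_j)\,d\mu\ge\beta$ for all large $j$.

*Step 3: a finite-dimensional problem.* Let $f_j=f^*t_j$ and

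$$
F_j(z,s)=P[L(Y(v_z+sf_j))]+\beta_js^2/2 .
$$

The tangent inequality for the convex function $\zeta$, applied outside $A$, gives

$$
F_j(z,s)-F_j(0,1)\ge\Theta(z,s)-\int f^*v_z\psi(t_j)\,d\mu,
$$

where

$$
\Theta(z,s)=\frac\beta2(s-1)^2+\int_A\{\zeta(f^*v_z+s\bar t)-\zeta(\bar t)\}\,d\mu .
$$

The function $\Theta$ is continuous and does not depend on $j$. It is positive except at $(0,1)$, because $\bar t$ uniquely minimizes $\zeta$ on $A$ and the $\phi_i$ are independent there.

Let $\mathcal B$ be a closed ball centered at $(0,1)$ on which $s\ge1/2$ and $\|v_z\|_\infty\le\gamma/8$. Write $\operatorname{gap}(F)=\min_{\partial\mathcal B}F-F(0,1)$, and define $\epsilon>0$ by $\operatorname{gap}(\Theta)=5\epsilon$. By Step 2, we can fix $j$ with $\operatorname{gap}(F_j)\ge4\epsilon$ and $\int_{E_j}a\,d\mu>D$.

Choose a continuous $f$ that extends the independent family and is close to $f_j$ in $L^1(\mu)$. If it is close enough, replacing $f_j$ by $f$ in $F_j$ leaves a gap of at least $3\epsilon$, and the set $E=\{f^*f<-\gamma/2\}$ satisfies $\int_Ea\,d\mu>D$. By the uniform law of large numbers on $\mathcal B$, for all large $n$ the function

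$$
\hat F(z,s)=P_n[L(Y(v_z+sf))]+\lambda_n|z|^2+\beta_js^2/2
$$

has gap at least $2\epsilon$ with probability at least $1-\eta$. Fix such an $n$, large enough that $\phi_{k+1}=(2\lambda_n/\beta_j)^{1/2}f$ satisfies $\|\phi_{k+1}\|_\infty^2\le\eta$.

*Step 4: the kernel problem.* The squared norm for a sum of kernels is the minimum, over decompositions, of the sum of the squared norms (Aronszajn, 1950). Hence $\hat f_n=v_{\hat z}+\hat sf+\hat h$, where $(\hat z,\hat s,\hat h)$ minimizes

$$
P_n[L(Y(v_z+sf+h))]+\lambda_n|z|^2+\beta_js^2/2+\lambda_n\|h\|_{\mathcal H_Q}^2 .
$$

Stationarity in $h$ gives $\|\hat h\|_\infty\le\|Q\|_\infty/(2\lambda_n)$. Choose $\eta'$ so that this is less than $\min(\epsilon,\gamma/8)$.

With $h=\hat h$ fixed, the objective is convex in $(z,s)$. Up to a constant, it differs from $\hat F$ by at most $\|\hat h\|_\infty<\epsilon$. On the event of Step 3 its gap is therefore positive, and so $(\hat z,\hat s)\in\mathcal B$. On $E$ we then have $f^*\hat f_n<-\gamma/4+\gamma/8+\gamma/8=0$. Now apply (3). ∎

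### A.6 Lemma 5 and the proof of Theorem 1(b)

**Lemma 5** *Let $1<r\le\infty$ and let $\lambda_n\to0$ be non-random. There are a universal kernel with $1/2\le K\le3/2$ and integers $n_l\uparrow\infty$ such that $\liminf_lR(\hat f_{n_l})-R^*\ge\Delta_r$ almost surely.*

**Proof** If $\Delta_r=0$, take $K=1+\frac12e^{-|x-x'|^2}$. Otherwise let $0<D_l<\Delta_r$ with $D_l\to\Delta_r$. Let $(u_l)$ list each member of a countable dense subset of $C(\mathcal X)$ infinitely often.

Start with $\phi_1=1$, and append two functions at stage $l$. The first is a small nonzero multiple of a function within $1/l$ of $u_l$, chosen to preserve independence on $S$. The second is supplied by Lemma 4, with $D=D_l$, $\eta\le2^{-l}$, and sample size $n_l>n_{l-1}$. Let $\eta'_l$ be the corresponding tolerance.

Each new function can be made arbitrarily small. We can therefore require

$$
\|\phi_i\|_\infty^2\le2^{-i}\min(1,\eta'_1,\ldots,\eta'_{l-1})
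$$

for both functions $\phi_i$ added at stage $l$. The series $K(x,x')=\sum_i\phi_i(x)\phi_i(x')$ then converges uniformly, and $|K-1|\le1/2$. Its RKHS contains every $\phi_i$, so $K$ is universal. The terms added after stage $l$ form a kernel bounded by $\eta'_l$. Thus $R(\hat f_{n_l})-R^*\ge D_l$ with probability at least $1-2^{-l}$, and the Borel–Cantelli lemma applies. ∎

Theorem 1(b) follows from the case $r=\infty$ and Theorem 1(a).

### A.7 Proof of Theorem 2

We work in the RKHS of $K$ on all of $\mathbb R^d$. The minimizer there is a combination of the $K(X_i,\cdot)$, restricts to $\hat f_n$, and satisfies (4). This RKHS is a Sobolev space with $\langle u,v\rangle=\langle\Lambda u,\Lambda v\rangle_{L^2}$. Here $\Lambda$ is the Fourier multiplier whose symbol $\Lambda(\xi)$ is a constant times $(1+\ell^2|\xi|^2)^{s/2}$. Fix a non-negative $\phi\in C_c^\infty(\mathbb R^d)$.

*Step 1: multiplication by $\phi$ is positive up to a compact operator.* In Fourier variables, $\Lambda\phi\Lambda^{-1}-\phi$ has integral kernel proportional to

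$$
\hat\phi(\xi-\xi')\{\Lambda(\xi)/\Lambda(\xi')-1\}.
$$

By the mean value theorem and Peetre's inequality, the factor in braces is at most $C(1+|\xi-\xi'|)^{|s-1|+1}/(1+|\xi'|)$ in absolute value. The kernel is thus bounded by $\Gamma(\xi-\xi')/(1+|\xi'|)$ for some $\Gamma\in L^1\cap L^2$.

The part with $|\xi'|\le M$ is Hilbert–Schmidt. By Young's inequality, the rest has operator norm at most $\|\Gamma\|_{L^1}/M$. So $\Lambda\phi\Lambda^{-1}-\phi$ is compact on $L^2$. In particular, multiplication by $\phi$ is bounded on the RKHS. If $v_n\to0$ weakly, then

$$
\langle v_n,\phi v_n\rangle=\int\phi\,(\Lambda v_n)^2dx+o(1)\ge o(1).\tag{13}
$$

*Step 2: localization.* Almost surely, $P_n\to P$ weakly and every observation lies in the support of $P$. Fix such a realization, and let $u_n=\sqrt{\lambda_n}\hat f_n$, so that $\|u_n\|^2\le1/2$.

Consider any subsequence along which $u_n$ has a weak limit $u$. The convergence is uniform on $\mathcal X$, by compactness of $\{K(x,\cdot):x\in\mathcal X\}$. Since $\chi(t)\le1-t_-$, where $t_-=\max(-t,0)$, (4) implies

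$$
P_n[(Y\hat f_n)_-]\le1.\tag{14}
$$

Hence $P[(Yu)_-]=\lim P_n[(Yu_n)_-]=0$. By continuity, $yu(x)\ge0$ on the support of $P$, and so at every observation. Taking $v=\phi u$ in (4) now gives $\langle u_n,\phi u\rangle\ge0$.

In the decomposition

$$
\langle u_n,\phi u_n\rangle=\langle u_n,\phi u\rangle+\langle u_n-u,\phi(u_n-u)\rangle+\langle u,\phi(u_n-u)\rangle,
$$

the second term is controlled by (13), and the third tends to zero. Every subsequence of $(u_n)$ has a weakly convergent subsequence. Taking $v=\phi\hat f_n$ in (4), we conclude that

$$
\liminf_nP_n[\phi\,\chi(Y\hat f_n)]=2\liminf_n\langle u_n,\phi u_n\rangle\ge0 .
$$

*Step 3: conclusion.* Take a countable family of such $\phi$ that is dense among the non-negative functions in $C(\mathcal X)$. By Lemma 3, almost surely $\liminf_nP[\phi\chi_M(Y\hat f_n)]\ge0$ for all these $\phi$ and all integers $M$.

In the notation of Appendix A.4, this gives $\int\phi c\,d\mu\le0$ for every $\phi$ in the family. Since $c$ is integrable, $c\le0$ a.e. By (12), $m=0$ a.e. on $S$. The limiting excess risk in (11) is therefore zero. ∎

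### A.8 Proof of Theorem 3

Write $f=\hat f_n$ and $I=[-1,1]$. All statements hold almost surely for large $n$. Constants $C$ may depend on $\sigma$ and the realization, but not on $n$.

The Gaussian RKHS consists of the functions $e^{-\sigma x^2/2}F(x)$, where $F(x)=\sum_kc_kx^k$ and the squared norm $\sum_kk!\,c_k^2/\sigma^k$ is finite (Steinwart et al., 2006). For the $F$ associated with $f$, the Cauchy–Schwarz inequality gives $|F(x)|\le\|f\|e^{\sigma|x|^2/2}$ on $\mathbb C$. Recall that $\|f\|\le(2\lambda_n)^{-1/2}\le C\sqrt n$.

*Step 1: $J:=\int_I|f|\,dx$ is at most $13$.* Cauchy's estimate gives $\sup_I|f'''|\le C\sqrt n$. Apply Taylor's formula on subintervals of length $n^{-1/8}$, together with the equivalence of norms on quadratic polynomials. This gives

$$
\sup_I(|f|+|f'|)\le Cn^{1/4}(J+1).
$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup_{x,y}|(P_n-P)(X\le x,Y=y)|=O(n^{-1/3})$. On $I$, the density of $\mu$ is $1/4$ and $q\ge1/3$. Integration by parts and (14) yield

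$$
J/12\le P[\mathbb 1_I(Yf)_-]\le1+Cn^{-1/12}(J+1),
$$

so $J\le13$.

*Step 2: an upper bound on the noiseless side.* Put $A_k=\{4k/(e\sigma)\}^{k/2}$, so that $A_{k+1}/A_k\ge\sqrt k/C$. Choose $N=N_n\to\infty$ with

$$
A_{N+1}\le\lambda_n^{-1/2}<A_{N+2}.
$$

Then $N\le n$. Substitute $x=(z+z^{-1})/2$, and consider the Laurent series

$$
G(z)=(1-z^{-2})e^{\sigma(z^2-z^{-2})/8}f(x)=(1-z^{-2})e^{-\sigma(1+z^{-2})/4}F(x)=\sum_{k\in\mathbb Z}G_kz^k .
$$

On the unit circle, $|G(e^{i\theta})|=2|\sin\theta|\,|f(\cos\theta)|$. Thus $|G_k|\le2J/\pi\le9$ for all $k$.

For $|z|\ge1$, we have $|G(z)|\le C\|f\|e^{\sigma|z|^2/8}$. Cauchy's estimate on the circle $|z|^2=4k/\sigma$ gives $|G_k|\le CA_{N+2}/A_k$ for $k\ge N+3$. Splitting the series after $k=N+2$, we get, for real $z\in[2,3]$,

$$
|G(z)|\le(18+o(1))z^{N+2}\le171z^N.
$$

Put $\omega(z)=z^Ne^{-\sigma(z^2-z^{-2})/8}$. The range $z\in[2,3]$ corresponds to $x\in[5/4,5/3]$, and on it

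$$
\max\{f(x),1\}\le228\,\omega(z).\tag{15}
$$

*Step 3: a test function.* Choose $i_0$, depending only on $\sigma$, so that $H(u)=e^{-u}\sum_{i\le i_0}u^i/i!$ satisfies $|H(u)-1|\le1/2$ for complex $|u|\le\sigma/4$. Let $T_k$ be the Chebyshev polynomials. For $N\ge2i_0$, define

$$
v_N(x)=\omega(z)H(\sigma z^{-2}/4)+\omega(1/z)H(\sigma z^2/4)
=2e^{\sigma/4}e^{-\sigma x^2/2}\sum_{i\le i_0}\frac{(\sigma/4)^i}{i!}T_{N-2i}(x).
$$

The first expression shows that $|v_N|\le3$ on $I$, and that $v_N(x)\ge\omega(z)/2>0$ for real $z\ge1$.

The coefficient of $x^{k-2j}$ in $T_k$ is at most $2^{k-2j}\binom{k-j}j$ in absolute value. Also $\{(k-j)!\}^2\le k!\,(k-2j)!$. Hence, for $k\ge1$,

$$
\|e^{-\sigma x^2/2}T_k\|^2\le(4/\sigma)^kk!\sum_j\frac{(\sigma/4)^{2j}}{(j!)^2}\le C\sqrt k\,A_k^2 .
$$

Therefore $\|v_N\|\le CN^{1/4}A_N$. By (4),

$$
|P_n[w(Yf)Yv_N]|\le\sqrt{2\lambda_n}\,\|v_N\|\le CN^{1/4}A_N/A_{N+1}\to0 .
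$$

*Step 4: wrong signs on $I$.* Every observation in $(1,3]$ contributes a positive term to this sample mean. By (15), each one in $[5/4,5/3]$ has $w(f)v_N\ge1/456$. That interval has probability $5/48>1/10$. Thus

$$
\limsup_nP_n[\mathbb 1_Iw(Yf)Yv_N]\le-1/4560 .
$$

Apply Lemma 3 with $h_k=\mathbb 1_IYv_k$ for $k\ge2i_0$, and $h_k=0$ otherwise. Since $f^*=1$ and $|v_N|\le3$ on $I$, we obtain $\liminf\int_I|\psi(f)|\,d\mu\ge1/13680$.

By (9), $\int_I\psi(f)\,d\mu\to0$. Hence $\liminf\int_I\{\psi(f)\}_+\,d\mu\ge1/27360$. Finally, $\{\psi(f)\}_+\le\alpha+\mathbb 1\{f<0\}$ on $I$, so

$$
\liminf_n\mu(I\cap\{f<0\})\ge1/27360-\alpha/2>10^{-5}.
$$

Since $a=\alpha$ on $I$, the theorem follows from (3). ∎

### A.9 Proof of Theorem 4

If the moment is finite, then $b=0$. In (5), let $n\to\infty$, then let $v$ approach $\bar f_M$ in $L^1(\mu)$, and finally let $M\to\infty$. This proves the first case.

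Otherwise $b=\infty$, and so $\Delta_r=\int_Sa\rho\,d\mu$. Lemma 5 and Fatou's lemma give a kernel that attains at least this value. It remains to prove the upper bound for an arbitrary universal kernel.

Since $\chi(u)\le|u|^{1/r}$, (4) gives $\lambda_n\|\hat f_n\|\le C\lambda_n^{(r-1)/(2r-1)}\to0$, with $C$ non-random. Let $h$ be a bounded measurable function on $\mathcal X$. Approximating it in $L^1(\mu)$ by elements of $\mathcal H_K$ and using (4), we get

$$
\mathrm E\,\big|P_n[w(Y\hat f_n)Yh]\big|\to0.\tag{16}
$$

With $t_n=f^*\hat f_n$, it follows from (3) and (8) that $\mathrm E\int h\psi(t_n)\,d\mu\to0$ for every such $h$.

The inequality $\psi(t)\ge(1-q)\mathbb 1\{t\le0\}-q$ implies

$$
a\,\mathbb 1\{t\le0\}\le a\rho+(1-\rho)\psi(t).
$$

Integrate over the complement of the atoms, and note that $a\rho=0$ when $q\in\{0,1/2\}$. In the limit, this region contributes at most $\int_Sa\rho\,d\mu$ to the expected excess risk.

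At an atom $x$ with $a(x)>0$, take $h=\mathbb 1_{\{x\}}$ in (16). The sample and population means differ by at most $\sum_y|(P_n-P)(\{(x,y)\})|$, which tends to zero. Thus $\psi(t_n(x))\to0$ in probability. Since $\psi(t)\ge a(x)$ for $t\le0$, we get $\mathrm{pr}\{t_n(x)\le0\}\to0$. By dominated convergence, the atoms contribute nothing in the limit. ∎
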